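# Limits of Implicit Regularization in the Over-Parameterized Support Vector Machine under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Sui, He and Bai estimate a sparse support vector machine (SVM) by unpenalized gradient descent on an over-parameterized, smoothed hinge loss. Their theory concerns sub-Gaussian features, and a simulation led them to suggest that much heavier tails are admissible. We study how far this holds for $n$ samples of $p$ i.i.d. symmetric features with tail index $\nu>2$.

Take a fixed sparse model, $n\le p\le n^\nu/\log^4n$, a polynomially small initialization, and sufficiently small step size and smoothing. We prove that the error is $O_P(n^{-1/2}+p/n^\nu)$ throughout an early-stopping window. In a logistic model with two unequal signals, the second term is attained at every iterate of the window whenever it dominates. On this window, the oracle rate therefore extends to $p\asymp n^{\nu-1/2}$ and in general no further.

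For any sparsity $s\le n$, once $p$ exceeds a large multiple of $(n/\sqrt s)^\nu\log n$, recovery fails at every stopping time, for all initializations and step sizes below a constant. Finally, for a fixed model and $p=n^\psi$ with $\psi<\nu$ close enough to $\nu$, the $\ell_1$-regularized SVM has error at least of order $p^{1/\nu}/n$ at every penalty level. This is polynomially worse than gradient descent.

## 1 Introduction

Gradient descent on an over-parameterized model can select a simple solution without any penalty. Sparse estimation is one of the few settings where this effect can be quantified. If the parameter is written as a difference of Hadamard squares and the iteration starts near zero, early stopping recovers sparse regression vectors at optimal rates [2, 3].

Sui, He and Bai [1] brought this method to the SVM. They smooth the hinge loss by Nesterov's method and state the near-oracle rate $\sqrt{s\log p/n}$ for incoherent sub-Gaussian designs. This is also the rate of the $\ell_1$-regularized SVM [10]. They then report good performance with $t(3)$ features and suggest that their design assumption can be relaxed substantially.

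The suggestion matters for applications such as finance, where heavy tails are common. It is also out of reach of arguments that bound the gradient noise in $\ell_\infty$. With tail index $\nu$, the largest design entry has size $(np)^{1/\nu}$, and it alone moves a gradient coordinate by $(np)^{1/\nu}/n$. This exceeds $n^{-1/2}$ when $p\gg n^{\nu/2-1}$ and diverges when $p\gg n^{\nu-1}$. For $t(3)$ features, the first barrier occurs already at $p\asymp\sqrt n$.

In this paper, we show that the unmodified algorithm passes both barriers, and we identify what finally limits it. A null feature with one huge entry is used only to push that one sample onto the margin, after which the hinge loss stops rewarding it. The effect is to delete the sample. Samples that violate the margin for longer are more likely to be deleted, and this selection creates a bias of order $p/n^\nu$.

### 1.1 Our Contributions

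First, we find the error rate of the algorithm for a fixed sparse model with $n\le p\le n^\nu/\log^4 n$, under the tuning of Assumption 3. Theorem 1 gives the bound $n^{-1/2}+p/n^\nu$ on a window of stopping times. Theorem 2 shows that the second term cannot be improved at any time in the window, even for logistic labels with two signals.

Second, we prove a breakdown result for all stopping times. If $s\le n$ and $n$ is below a small multiple of $\sqrt s\,(p/\log n)^{1/\nu}$, then every iterate either has a large null coordinate or misses half of the signals (Theorem 3). This holds simultaneously for all smoothing parameters and for all initializations and step sizes below a constant. For a fixed model, Theorems 1 and 3 locate the limit of consistency at $p=n^\nu$, up to logarithms.

Third, we separate implicit from explicit regularization. For a fixed model and $p=n^\psi$ with $\max\{5\nu/6,\,2(\nu+1)/3\}<\psi<\nu$, the whole $\ell_1$ path stays at distance at least of order $p^{1/\nu}/n$ from the target (Theorem 4). The heavy-tail term for gradient descent is the $\nu$-th power of this quantity.

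### 1.2 Related Work

Guarantees for Hadamard gradient descent in regression were proved under restricted isometry in [2, 3], including dimension-free rates for strong signals. Recent work treats early stopping for sparse logistic models [5] and the limiting trajectory under Gaussian designs [6]. In [2, 3], the gain over the Lasso is logarithmic. Heavy tails have been handled by changing the method, through truncation [4] or robust gradient estimates [14]. We analyze the iteration of [1] as it stands, and we use none of the theorems of that paper.

The closest lower bound is due to Lecué and Mendelson [12, Theorem C′]. They construct a distribution with $k$ well-behaved moments for which basis pursuit fails on 1-sparse vectors when $n\lesssim\sqrt k\,(p/\log p)^{1/k}$. The idea that spiky columns act as cheap coordinate vectors is theirs, and [13] develops the underlying geometry. Theorems 3 and 4 use this idea. To our knowledge, the rate $p/n^\nu$, the selection effect behind it, and the polynomial separation from the $\ell_1$-regularized SVM are new.

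Our potential function is the relative entropy used for multiplicative updates [9]. The stagewise motion of the signal coordinates is an instance of saddle-to-saddle dynamics [7, 8].

## 2 Model and Algorithms

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\odot$ for the Hadamard product, and $\langle u\rangle=1+\|u\|$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines and do not depend on $n$ or $p$.

### 2.2 Sparse SVM and $\ell_1$ regularization

The data $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$, $i\le n$, are i.i.d. The label depends on a set $S$ of $s$ features through $\mathbb P(y=1\mid x)=\rho(x_S)$. We call the other features *null*. Put $z_i=y_ix_i$ and $\xi_i=z_{i,S}$. For $b\in\mathbb R^s$, define
$$R(b)=\mathbb E(1-\xi^\top b)_+,\qquad g(b)=-\nabla R(b)=\mathbb E\big[\xi\,1\{\xi^\top b<1\}\big].$$
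Let $b^*$ minimize $R$, and let $\beta^*\in\mathbb R^p$ be $b^*$ padded with zeros. For independent centered features, Jensen's inequality shows that $\beta^*$ minimizes the population hinge loss on $\mathbb R^p$. It is thus the target of [1]. The explicitly regularized estimator is
$$\hat\beta_\lambda\in\arg\min_\beta\ \frac1n\sum_i(1-z_i^\top\beta)_++\lambda\|\beta\|_1 .$$

### 2.3 Implicit regularization via gradient descent

**Algorithm 1** (Sui, He and Bai [1]). Given $\alpha,\eta,\gamma>0$, start from $w_0=v_0=\alpha\mathbf 1$ and iterate
$$\beta_t=w_t\odot w_t-v_t\odot v_t,\qquad \mu_{t,i}=\operatorname{median}\Big(0,\frac{1-z_i^\top\beta_t}{n\gamma},1\Big),\qquad G_t=\frac1n\sum_i\mu_{t,i}z_i,$$
$$w_{t+1}=w_t\odot(\mathbf 1+2\eta G_t),\qquad v_{t+1}=v_t\odot(\mathbf 1-2\eta G_t).$$

If $\mu_t=0$, the sequence stays constant. Throughout, we write
$$b_t=\beta_{t,S},\qquad \Lambda=\log(1/\alpha^2),\qquad \tau(t)=4\eta t/\Lambda,\qquad \pi_n=p/n^\nu .$$

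## 3 Theoretical Analysis

**Assumption 1.** The entries of $x$ are i.i.d. with a fixed symmetric density $f$ satisfying $f(u)\asymp(1+|u|)^{-\nu-1}$, where $\nu>2$.

**Assumption 2.** The sparsity $s$ and the function $\rho$ are fixed, $\rho$ is continuous with values in $(0,1)$, and $b^*$ has no zero entry.

**Assumption 3.** The tuning parameters are deterministic, with $p^{-C_\alpha}\le\alpha\le1/p$ for a constant $C_\alpha$, $\eta\le n^{-1/\nu}$ and $\gamma\le n^{-3/2}$.

Assumption 1 covers Student's $t(\nu)$ distribution. No incoherence condition is imposed.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $n\le p\le n^\nu/\log^4n$. There is $K_0$, depending only on $f$ and $\rho$, such that for every fixed $K>K_0$,*
$$\max_{K_0\le\tau(t)\le K}\|\beta_t-\beta^*\|=O_P\Big(\frac1{\sqrt n}+\frac p{n^\nu}\Big).$$

For $p\lesssim n^{\nu-1/2}$, this is the parametric rate of an SVM fitted on the true support [11]. The next result shows that this range cannot be enlarged.

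**Theorem 2.** *In the setting of Theorem 1, let $s=2$ and $\rho(x_1,x_2)=(1+e^{-\vartheta_1x_1-\vartheta_2x_2})^{-1}$ with $\vartheta_1>\vartheta_2>0$. This model satisfies Assumption 2. Suppose that $p/n^{\nu-1/2}\to\infty$. Then $K_0$ and $c>0$ can be chosen so that, for every fixed $K>K_0$, w.h.p.*
$$\min_{K_0\le\tau(t)\le K}\|\beta_t-\beta^*\|\ge c\,\frac p{n^\nu}.$$

For larger $p$, the failure extends to the whole trajectory.

**Theorem 3.** *Suppose that Assumption 1 holds, with $s\le n$ and $\rho$ allowed to depend on $n$. For each $\varepsilon>0$ there are $c_0,\eta_0>0$, depending only on $f$ and $\varepsilon$, with the following property. Let $n$ be large and*
$$n\le c_0\sqrt s\,(p/\log n)^{1/\nu}.$$
*With probability at least $1-\varepsilon$, for all $\alpha\le1/2$, $\eta\le\eta_0$, $\gamma>0$ and $t\ge0$, either $\|\beta_{t,S^c}\|_\infty>1$, or $|\beta_{t,j}|\le\alpha$ for at least half of the indices $j\in S$.*

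*In particular, if $m=\min_{j\in S}|\beta_j^*|\ge2\alpha$, then $\inf_t\|\beta_t-\beta^*\|\ge\min\{1,m\sqrt{s/8}\}$.*

These limits are not information-theoretic. In the model of Theorem 2, Hoeffding's inequality shows that the statistics $n^{-1}\sum_iy_i\operatorname{sign}(x_{ij})$ identify $S$ whenever $n\gg\log p$. An $\ell_1$ penalty, however, does worse than gradient descent.

**Theorem 4.** *Suppose that Assumptions 1–2 hold and $p=\lfloor n^\psi\rfloor$, where $\max\{5\nu/6,\,2(\nu+1)/3\}<\psi<\nu$. There is $c>0$ such that w.h.p., for all $\lambda>0$ and all minimizers $\hat\beta_\lambda$,*
$$\|\hat\beta_\lambda-\beta^*\|\ge c\,p^{1/\nu}/n .$$

**Proof Sketch.** On the time scale $\tau=O(1)$, a null coordinate becomes relevant only if its column contains an entry of order $n$. A fraction $O(\pi_n)$ of the rows contain such an entry. The coordinate stops growing at size about $1/n$, so it has little effect on the other rows. The signal coordinates thus follow the population gradient up to an error of order $n^{-1/2}+\pi_n$.

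A row whose largest null entry is $M$ is deleted once it has violated the margin for a total time of order $n/M$. Deleting rows independently of $\xi$ would cause no bias. In Theorem 2, however, the two signals are learned at different times. Some rows that violate the margin at $b^*$ satisfy it while only the first signal is present. These rows survive longer, and all of them have $\xi_1>0$. The two propositions below make this precise.

**Proposition 1** (Analyzing Null Coordinates). *In the setting of Theorem 1, there is $B$, depending only on $f$ and $\rho$, such that the following holds for each fixed $K\ge1$, uniformly over $\tau(t)\le K$. W.h.p. $\|b_t\|\le B$, and*
$$\|\beta_{t,S^c}\|=O_P\big(\sqrt{\pi_n/n}+1/p\big),\qquad \|G_{t,S}-g(b_t)\|=O_P(n^{-1/2}+\pi_n).$$

**Proposition 2** (Analyzing Deleted Samples). *In the setting of Theorem 2, there are deterministic vectors $F(\sigma)$, $\sigma\in[K_0,K]$, with $c\pi_n\le\|F(\sigma)\|\le C_K\pi_n$ and the following property. For each $\varepsilon>0$ there is $\delta\in(0,1/4]$ such that, for each fixed $\sigma$, w.h.p. the iterates with $\sigma-2\delta\le\tau(t)\le\sigma$ satisfy*
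$$G_{t,S}=g(b_t)-F(\sigma)+\Delta_t'+\Delta_t'',\qquad \max_t\|\Delta'_t\|\le\varepsilon\pi_n,\qquad \sum_t\eta\|\Delta_t''\|^2\le\varepsilon^2\pi_n^2 .$$

## 4 Numerical Illustration

The table evaluates the theorems for the logistic model of Theorem 2. Its entries are proved rates, and no simulation is involved.

| Features | $p$ | Error of Algorithm 1 | Error of the best $\hat\beta_\lambda$ |
|---|---|---|---|
| $t(3)$ | $n^{2.5}$ | $\lesssim n^{-1/2}$ on the window | outside Theorem 4 |
| $t(3)$ | $n^{2.7}$ | $\asymp n^{-0.3}$ on the window | $\gtrsim n^{-0.1}$ |
| $t(3)$ | $n^{3.1}$ | $\gtrsim1$ at all times | outside Theorem 4 |
| $t(4)$ | $n^{3.5}$ | $\lesssim n^{-1/2}$ on the window | $\gtrsim n^{-1/8}$ |

The $t(3)$ experiment of [1] uses $n=200$ and $p=400$. There $p/n^3=5\times10^{-5}$, while $n^{-1/2}\approx0.07$. Our results are asymptotic, but these values are consistent with the good performance reported there.

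## 5 Conclusion

For a fixed sparse model and the tuning of Assumption 3, the over-parameterized SVM keeps the oracle rate up to $p\asymp n^{\nu-1/2}$. Beyond that point it can pay a selection bias of order $p/n^\nu$, and it breaks down near $p=n^\nu$. In a polynomial range below the breakdown, it is polynomially more accurate than every $\ell_1$-regularized SVM.

Several questions remain open. Only Theorem 3 allows growing sparsity. Theorem 2 does not exclude a better iterate outside its window. The critical regime $p\asymp n^\nu$ is not covered, and the range of $\psi$ in Theorem 4 is probably not optimal.

# Appendix

Appendix A collects deterministic facts about the dynamics. Appendix B proves the theorems, and Appendix C proves the propositions.

By symmetry of $f$, the null entries $z_{ij}$ are i.i.d. with density $f$ and independent of all the $\xi_i$. Besides classical scalar inequalities, we use three tools. Here $\epsilon_i$ are independent random signs.

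- **(T1)** For a VC class $\mathcal C$ and a square-integrable $\varphi$, $\mathbb E\sup_{H\in\mathcal C}|(\mathbb P_n-\mathbb P)\varphi1_H|\le C(\mathbb E\varphi^2/n)^{1/2}$. The constant depends only on the VC dimension [16, §2.6 and Theorem 2.14.1].
- **(T2)** For independent integrable vectors $Y_i$ and $u$ ranging over a bounded set, symmetrization and contraction [17, Theorem 4.12] give
$$\mathbb E\sup_u\sum_i|Y_i^\top u|\le\sup_u\sum_i\mathbb E|Y_i^\top u|+4\,\mathbb E\sup_u\Big|\sum_i\epsilon_iY_i^\top u\Big|.$$
- **(T3)** Let an $n\times n$ matrix $W$ have fixed magnitudes, independent random signs, and rows and columns of norm at most $r$. Then $\mathbb E\|W\|\le C(r+\max_{i,j}|W_{ij}|\sqrt{\log n})$ [15, Theorem 3.1 and Corollary 3.2].

## A Gradient Descent Dynamics

Changing the sign of feature $j$ exchanges $w_j$ and $v_j$. Under Assumption 2, we may therefore take all entries of $b^*$ to be positive.

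Suppose that $2\eta|G_{k,j}|\le1/2$ for all $k<t$. Then $0<w_{t,j}v_{t,j}\le\alpha^2$, and hence
$$w_{t,j}^2+v_{t,j}^2\le|\beta_{t,j}|+2\alpha^2.\tag{1}$$
Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, we also have
$$-8\eta^2\sum_{k<t}G_{k,j}^2\le\log w_{t,j}^2+\Lambda-4\eta\sum_{k<t}G_{k,j}\le0.\tag{2}$$
The same holds for $v$ with $-G$ in place of $G$.

**Lemma 1.** *Under Assumption 1, let $\rho$ be fixed and continuous with values in $(0,1)$. Then $g$ is bounded and continuous, and the following hold.*

*(a) For all $b$ and $r>0$, $\mathbb E\langle\xi\rangle1\{|1-\xi^\top b|\le r\}\le Cr$.*

*(b) For $b\ne0$, both $\mathbb E\langle\xi\rangle^21\{|1-\xi^\top b|\le r\}$ and $\mathbb E\langle\xi\rangle1\{|1-\xi^\top b|\le r\langle\xi\rangle\}$ are at most $Cr/\|b\|$.*

*(c) Let $\tilde b$ range over a compact set not containing $0$. For all $b$, with $d=\|b-\tilde b\|$,*
$$\|g(b)-g(\tilde b)\|\le Cd,\qquad (g(\tilde b)-g(b))^\top(b-\tilde b)\ge c\,d\min(d,1).$$

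*(d) There is $c_*>0$ such that $R(b)\ge c_*\|b\|$ and $g(b)^\top b\le1-c_*\|b\|$ for all $b$.*

*Proof.* The density of $\xi$ is $(\rho(u)+1-\rho(-u))\prod_jf(u_j)$. It is bounded below on compact sets. Boundedness and continuity of $g$ follow from $\mathbb E\|\xi\|<\infty$ and dominated convergence.

Fix $q\in(2,\nu)$. The density times $\langle u\rangle^q$ is at most $2\prod_j(1+|u_j|)^qf(u_j)$, a product of bounded integrable functions. Integrating first over the coordinate with the largest $|b_j|$ gives
$$\mathbb E\langle\xi\rangle^q1\{|1-\xi^\top b|\le r\}\le Cr/\|b\|.$$
This proves the first bound in (b). For the second, the shell $2^k\le\langle\xi\rangle<2^{k+1}$ contributes at most $C2^{k(2-q)}r/\|b\|$, which is summable.

In (a), we may assume $r\le1/2$. On the event in question, $1\le2\|b\|\langle\xi\rangle$, so the first bound in (b) applies.

For (c), the indicators defining $g(b)$ and $g(\tilde b)$ differ only if $|1-\xi^\top\tilde b|\le d\|\xi\|$. Thus (b) gives the upper bound. The inner product equals the expectation of $|\xi^\top(b-\tilde b)|$ over the event that the indicators differ. Restrict to $\xi=ru$ with $u^\top\tilde b=1$, $\|u\|\le2/\|\tilde b\|$ and $r\in[1/2,2]$. The density in these coordinates is bounded below. For small $d$, the indicators differ when $r$ lies between $1$ and $1/(1+u^\top(b-\tilde b))$. The inner product is therefore at least
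$$c\int(u^\top(b-\tilde b))^2\,du\ge cd^2,$$
because the admissible vectors $u$ span $\mathbb R^s$. Convexity of $R$ along rays from $\tilde b$ gives the bound for larger $d$.

Finally, (d) follows from $\mathbb E(-\xi^\top b)_+\ge c_*\|b\|$. ∎

**Lemma 2.** *Let $\tilde b$ be supported on $S'\subseteq S$, with its entries on $S'$ in a fixed compact subset of $(0,\infty)$. Let $b_t'$ be $b_t$ with the entries outside $S'$ set to zero. Put $d_t=\|b_t'-\tilde b\|$ and*
$$D_t=\sum_{j\in S'}\Big(w_{t,j}^2+v_{t,j}^2-\tilde b_j-\tilde b_j\log\frac{w_{t,j}^2}{\tilde b_j}\Big),\qquad \Delta_t=\big(G_{t,S}-g(b'_t)+g(\tilde b)\big)_{S'}.$$
*Suppose that $\|b_t'\|\le B$, $\|\Delta_t\|\le1$, and $0<w_{t,j}v_{t,j}\le\alpha^2$ on $S'$. For small enough $\eta$,*
$$D_{t+1}\le D_t-c\eta d_t^2+C\eta\|\Delta_t\|^2,\qquad cd_t^2\le D_t,\qquad\min(D_t,1)\le C(d_t^2+\alpha^4).\tag{3}$$
*Consequently,*
$$D_{t+1}\le D_t-c\eta\min(D_t,1)+C\eta(\|\Delta_t\|^2+\alpha^4).\tag{4}$$

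*Proof.* The weights are bounded by (1). Expanding the updates and using $\log(1+u)\ge u-u^2$ gives
$$D_{t+1}-D_t\le4\eta\,G_{t,S}^\top(b_t'-\tilde b)+C\eta^2\|G_{t,S'}\|^2.$$
By Lemma 1(c), the right side is at most $-c\eta d_t^2+4\eta d_t\|\Delta_t\|+C\eta^2(d_t^2+\|\Delta_t\|^2)$. This yields the first inequality in (3).

Each summand of $D_t$ is at least $c(w_{t,j}^2-\tilde b_j)^2+cv_{t,j}^4$, which yields the second. The third is trivial unless $d_t\le\min_{j\in S'}\tilde b_j/2$. In that case $w_{t,j}^2\ge\tilde b_j/2$ and $v_{t,j}^2\le C\alpha^4$, and Taylor's formula applies. ∎

## B Proof of Theorems 1–4

### B.1 Proof of Theorem 1

By Proposition 1, Lemma 2 applies with $S'=S$ and $\tilde b=b^*$, and
$$\bar\Delta:=n^{-1/2}+\max_{\tau(t)\le K}\|\Delta_t\|=O_P(n^{-1/2}+\pi_n).$$
We have $D_0\le C\Lambda$ and $\alpha^4\le\bar\Delta^2$. By (4), w.h.p. $D_t$ decreases by at least $c\eta/2$ per step while it exceeds $1$. It thus reaches $[0,1]$ at some $t_0\le C\Lambda/\eta$ and stays there. Afterwards,
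$$D_{t_0+k}\le(1-c\eta)^k+C\bar\Delta^2 .$$
Since $\Lambda\ge2\log n$, there is $K_1$, depending only on $f$ and $\rho$, such that $D_t\le C\bar\Delta^2$ for $K_1\le\tau(t)\le K$. Then (3) bounds $\|b_t-b^*\|$, and Proposition 1 bounds the null coordinates. The theorem holds for any $K_0\ge K_1$. For later use, we take $K_0=K_1+1$. ∎

### B.2 Proof of Theorem 2

Assumption 2 is verified in Appendix C.3. Fix $\varepsilon>0$, take $\delta$ from Proposition 2, and fix $\sigma\in[K_0,K]$.

By Lemma 1(d), $R(b)+F(\sigma)^\top b$ has a minimizer $\tilde b$ for large $n$. It satisfies $g(\tilde b)=F(\sigma)$, so Lemma 1(c) gives
$$c\pi_n\le\|\tilde b-b^*\|\le C_K\pi_n .$$

Apply Lemma 2 with this $\tilde b$ and $\Delta_t=\Delta_t'+\Delta_t''$. By Appendix B.1 and (3), $D_t=O_P(\pi_n^2)$ throughout $\sigma-2\delta\le\tau(t)\le\sigma$. Iterating (4) gives, for $\sigma-\delta\le\tau(t)\le\sigma$,
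$$D_t\le e^{-c\delta\Lambda}O_P(\pi_n^2)+C\varepsilon^2\pi_n^2+C\alpha^4 .$$
Hence w.h.p. $\|b_t-\tilde b\|\le C\varepsilon\pi_n$ on this interval. For small $\varepsilon$, we obtain $\|b_t-b^*\|\ge c\pi_n/2$. Finitely many such intervals cover $[K_0,K]$. ∎

### B.3 Proof of Theorem 3

**Lemma 3.** *Let $M\ge\sqrt n$ and $(p-s)M^{-\nu}\ge C_0\log n$, where $C_0$ is a large constant. For each $\varepsilon>0$, with probability at least $1-\varepsilon-o(1)$, there are $n$ null columns that, after sign changes, form a matrix*
$$\operatorname{diag}(M_1',\dots,M_n')+W,\qquad M\le M_i'\le2M,\quad\|W\|\le C_\varepsilon\sqrt n .$$
*The constant $C_\varepsilon$ does not depend on $M$.*

*Proof.* Call column $j$ private to row $i$ if $M\le|z_{ij}|\le2M$ and $|z_{kj}|\le n^{1/\nu}$ for all $k\ne i$. This has probability at least $cM^{-\nu}$, and a column is private to at most one row. By a union bound, w.h.p. every row has a private column. Select the first one for each row.

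Condition on which columns are private to which rows, and on the diagonal values. The off-diagonal entries are then independent, symmetric and bounded by $n^{1/\nu}$, with variance at most $C$. By Bernstein's inequality, w.h.p. all squared row and column norms of $W$ are at most $Cn+Cn^{2/\nu}\log n\le C'n$. Now apply (T3), given the magnitudes, and Markov's inequality. ∎

*Proof of the theorem.* Let $\Xi$ be the $n\times s$ matrix with rows $\xi_i$. It differs from $X_S$ only by row signs. Applying (T2) to the columns of $X_S$ gives
$$\mathbb E\sup_{\|a\|\le1}\|\Xi^\top a\|_1\le C(s+\sqrt{ns})\le 2C\sqrt{ns}.$$
Choose $C_1$ large in terms of $f$ and $\varepsilon$, and put $M=32C_1n/\sqrt s\ge32C_1\sqrt n$. For small $c_0$, Lemma 3 applies. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\|W\|\le C_1\sqrt n,\qquad \sup_{\|a\|\le1}\|\Xi^\top a\|_1\le C_1\sqrt{ns},\qquad\sum_{i,j}|\xi_{ij}|\le C_1ns.\tag{5}$$
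The rest of the proof is deterministic and uses only $\mu_k\in[0,1]^n$.

Fix $t$ with $\|\beta_{t,S^c}\|_\infty\le1$, and put $a=(4\eta/n)\sum_{k<t}\mu_k$. The gradient coordinate of the $i$-th selected column is $(M_i'\mu_{k,i}+(W^\top\mu_k)_i)/n$. Its absolute value is at most $65C_1$, so (1) and (2) apply for small $\eta_0$. By (1), the corresponding weight satisfies $\log w^2\le\log2\le\Lambda$. Thus (2) gives
$$0\le Ma_i\le2\Lambda+|(W^\top a)_i|+\frac{16\eta M^2}{n}a_i+\frac{16\eta^2}{n^2}\sum_{k<t}(W^\top\mu_k)_i^2 .$$
The vector formed by the last terms has $\ell_1$ norm at most $4\eta\|W\|^2\|a\|_1/n\le4\eta C_1^2\sqrt n\|a\|$. Taking Euclidean norms,
$$M\|a\|\le2\Lambda\sqrt n+\big(C_1\sqrt n+16\eta M^2/n+4\eta C_1^2\sqrt n\big)\|a\| .$$
Since $M/n\le32C_1$, the bracket is at most $M/2$ for small $\eta_0$. Hence $\|a\|\le4\Lambda\sqrt n/M$, and (5) gives $\|\Xi^\top a\|_1\le\Lambda s/8$.

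At most $s/4$ indices therefore have $|(\Xi^\top a)_j|>\Lambda/2$. By (5), at most $s/4$ have $n^{-1}\sum_i|\xi_{ij}|>4C_1$. For every other $j\in S$, (2) applies and gives $|\beta_{t,j}|\le\alpha^2e^{\Lambda/2}=\alpha$. The error bound follows. ∎

### B.4 Proof of Theorem 4

Put $\bar M=p^{1/\nu}$, $M_0=\bar M/\log n$, $\lambda_*=\bar M/n$ and $\kappa=\max\{1/2,2/\nu\}$. The hypothesis says that $3\psi/\nu>2+\kappa$. For a small fixed $\delta>0$, it follows that
$$\zeta:=n^{\kappa+2\delta}/\bar M=o(\lambda_*^2).$$
Both $\zeta$ and $\lambda_*$ are polynomially small.

Let $M_i=\max_{j\notin S}|z_{ij}|$, attained in column $j(i)$. We have $\mathbb P(M_i\le u\bar M)\le e^{-cu^{-\nu}}$ whenever $u\bar M\ge1$. A union bound and Chebyshev's inequality then give, w.h.p., $\min_iM_i\ge M_0$ and $\sum_i1/M_i\le C/\lambda_*$. Since $\psi>2$, the columns $j(i)$ are w.h.p. distinct.

Write $r_i(b)=1-\xi_i^\top b$, and let $Z$ be the matrix of null entries. Divide the penalized objective by $\lambda$ and minimize over the null coordinates. By linear programming duality, $\hat b=\hat\beta_{\lambda,S}$ minimizes $V(b)+\|b\|_1$, where
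$$V(b)=\max\big\{a^\top r(b):\ 0\le a_i\le1/(n\lambda),\ \|Z^\top a\|_\infty\le1\big\}.$$
Let $c_i=\min\{1/(n\lambda),1/M_i\}$ and $\Gamma=\sum_ic_i\le C/\lambda_*$.

Order the rows by $M_i$. This order is independent of the $\xi_i$, and for every $\lambda$ the $c_i$ are monotone and at most $1/M_0$. Abel summation and Kolmogorov's inequality give, whenever $\mathbb E\varphi(\xi)^2\le C$,
$$\sup_\lambda\Big|\sum_ic_i\varphi(\xi_i)-\Gamma\,\mathbb E\varphi(\xi)\Big|=O_P(\sqrt n/M_0)=o_P(\lambda_*).\tag{6}$$

***Lower bound on $V$.*** Let $Y_j\ge Y_j'$ be the two largest magnitudes in null column $j$. W.h.p., every null column has the following three properties.

- $Y_jY_j'\le\bar Mn^{2/\nu+\delta}$. For $q<\nu$ close to $\nu$, Markov's inequality bounds the total failure probability by $C(pn^2)^{1-q/\nu}n^{-q\delta}\to0$.
- Fewer than $k_0$ entries exceed $\sqrt n$ in magnitude, for a large constant $k_0$. The failure probability is at most $p(Cn^{1-\nu/2})^{k_0}$.
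- The squares of the remaining entries sum to at most $Cn\log n$, by Bernstein's inequality.

Take $a_i=c_i1\{\xi_i^\top b^*<1\}$, and condition on the $\xi_i$ and on all magnitudes. Apply Hoeffding's inequality to every partial sum of every column in the above order, omitting the largest entry. Abel summation then shows that w.h.p., for all $\lambda$ and $j$, these entries contribute at most
$$C\sqrt{\log n}\,\big(\sqrt{n\log n}+Y_j'\big)/M_0\tag{7}$$
to $|(Z^\top a)_j|$.

If $Y_j\ge M_0/2$, then $Y_j'\le2n^{2/\nu+\delta}\log n$. In this case (7) is at most $\zeta$, and the largest entry contributes at most $1$. If $Y_j<M_0/2$, the largest entry contributes at most $1/2$, and (7) is $o(1)$ because $Y_j'\le\bar M\sqrt\zeta$. Thus $a/(1+\zeta)$ is feasible.

Since $g(b^*)=0$, we have $\mathbb E[1\{\xi^\top b^*<1\}(1-\xi^\top b)]=R(b^*)$ for all $b$. Apply (6) to the coefficients of this affine function, and use $\zeta\Gamma=o(\lambda_*)$. Uniformly in $\lambda$ and in $\|b-b^*\|\le1$, we obtain
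$$V(b)\ge\Gamma R(b^*)-o_P(\lambda_*).\tag{8}$$

***Upper bound on $V$.*** Fix $\varepsilon>0$, and put $b'=(1-\varepsilon\lambda_*)b^*$ and $r_i=r_i(b')$. Let $I_\lambda=\{i:M_i\ge n\lambda\}$. Define $u_{j(i)}=(r_i)_+/z_{i,j(i)}$ for $i\in I_\lambda$, and set the other entries of $u$ to zero. Then
$$(Zu)_k=(r_k)_+1\{k\in I_\lambda\}+e_k,\qquad e_k=\sum_{i\in I_\lambda\setminus\{k\}}u_{j(i)}z_{k,j(i)} .$$
Condition on the $\xi_i$ and on the positions and values of the row maxima. The other entries are independent and symmetric, with bounded variance. The sets $I_\lambda$ are nested, so Doob's inequality gives $\sup_\lambda\|e\|=O_P(n/M_0)$.

By Lemma 3 with $M=M_0$, w.h.p. every feasible $a$ satisfies $\sqrt n\ge(M_0-\|W\|)\|a\|\ge M_0\|a\|/2$. Moreover, $a^\top Zu\le\|u\|_1=\sum_{i\in I_\lambda}c_i(r_i)_+$, and $a_i\le c_i$ outside $I_\lambda$. Therefore
$$a^\top r\le\sum_ic_i(r_i)_++\|a\|\|e\|\le\sum_ic_i(r_i)_++O_P(n^{3/2}/M_0^2).$$
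The last term is $O_P(\zeta/\lambda_*)=o_P(\lambda_*)$. Lemma 1(c) gives $R(b')\le R(b^*)+C\varepsilon^2\lambda_*^2$. With (6), uniformly in $\lambda$,
$$V(b')\le\Gamma R(b^*)+C\varepsilon^2\lambda_*+o_P(\lambda_*).\tag{9}$$

***Comparison.*** We may assume $\|\hat b-b^*\|\le1$. The optimality of $\hat b$, together with (8) and (9), yields
$$\|\hat b\|_1\le\|b^*\|_1-\big(\varepsilon\|b^*\|_1-C\varepsilon^2-o_P(1)\big)\lambda_* .$$
Taking $\varepsilon$ small gives $\sqrt s\,\|\hat b-b^*\|\ge c\lambda_*$. ∎

## C Proof of Propositions 1 and 2

### C.1 Technical Lemma

Fix $K\ge1$, and put $L=n/(8K)$ and $B=\max\{2,2\sqrt s/c_*\}$. Call a null entry a *spike* if $|z_{ij}|>L$. Let $I$ and $A$ be the sets of rows and of columns that contain a spike. Let $A_i$ be the set of spike columns of row $i$, and let $i(j)$ be the first spike row of column $j\in A$. Define
$$\theta_j=\frac{2B\langle\xi_{i(j)}\rangle}{L}\quad(j\in A),\qquad h_i=\sum_{j\in A\setminus A_i}\theta_j|z_{ij}|+\frac{C_2+1}{\sqrt n},\qquad C_2=2\,\mathbb E|x_{11}|,$$
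$$U(b)=I\cup\{i:|1-\xi_i^\top b|\le h_i\}.$$
Fix $0<\delta_0<(\nu-2)/(2\nu)$, and let $\tilde z_{ij}=z_{ij}1\{|z_{ij}|\le n^{1-\delta_0}\}$.

**Lemma 4.** *In the setting of Theorem 1, the following hold.*

*(a) W.h.p., each null column has at most one entry of magnitude above $n^{1-\delta_0}$, and $\max_i\sum_{j\notin S}|z_{ij}|\le C_2p$. Also, $\eta\max_{i,j}|z_{ij}|/n=o_P(1)$.*

*(b) $\|\theta\|_1=O_P(\pi_n)$, $\|\theta\|^2=O_P(\pi_n/n)$ and $\max_ih_i=o_P(1)$.*

*(c) Uniformly in $b$,*
$$\frac1n\sum_{i\in U(b)}\langle\xi_i\rangle=O_P(n^{-1/2}+\pi_n),\qquad\frac1n\sum_{i}\xi_i1\{\xi_i^\top b<1\}=g(b)+O_P(n^{-1/2}).$$

*(d) Let $\zeta$ be the supremum of $|n^{-1}\sum_i\mu_i\tilde z_{ij}|$ over $j\notin S$, over $b$, and over all $\mu\in[0,1]^n$ with $\mu_i=1\{\xi_i^\top b<1\}$ outside $U(b)$. Then $\zeta=O_P(\log^{-2}n)$.*

*Proof.* (a) The first event fails with probability at most $Cpn^2n^{-2\nu(1-\delta_0)}\to0$. By Rosenthal's inequality with exponent $q\in(2,\nu)$, the second fails with probability at most $Cnp^{-q/2}\to0$. The last claim follows from $\max|z_{ij}|=O_P((np)^{1/\nu})$ and $\eta\le n^{-1/\nu}$.

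(b) The expected number of spikes is $O(n\pi_n)$, and the spikes are independent of the $\xi_i$. This gives both bounds on $\theta$.

Let $\mathcal F$ be generated by the spike positions and by $(\xi_i)_{i\in I}$. Given $\mathcal F$, the non-spike null entries are independent and symmetric with bounded variance. They are also independent of $(\xi_i)_{i\notin I}$, which remain i.i.d. By Chebyshev's inequality,
$$\mathbb P\Big(\max_ih_i>C\|\theta\|_1+Cn^{-1/2}+u\ \Big|\ \mathcal F\Big)\le Cn\|\theta\|^2/u^2 ,$$
which is $o_P(1)$ for each fixed $u>0$.

(c) The second claim is (T1). In the first, the rows of $I$ contribute $O(\pi_n)$ in expectation. Given $\mathcal F$, the pairs $(\xi_i,h_i)$ with $i\notin I$ are i.i.d. and have independent components. The sets $\{(\xi,h):|1-\xi^\top b|\le h\}$ are intersections of two halfspaces, so they form a VC class. By (T1) and Lemma 1(a), these rows contribute at most $C\|\theta\|_1+O_P(n^{-1/2})$.

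(d) Given the $\xi_i$, the vector $(1\{\xi_i^\top b<1\})_i$ takes at most $(n+1)^{s+1}$ values. Bernstein's inequality and a union bound give, w.h.p. for all $b$ and $j$,
$$\Big|\frac1n\sum_i1\{\xi_i^\top b<1\}\tilde z_{ij}\Big|\le Cn^{-\delta_0}\log n,\qquad\frac1n\sum_i|\tilde z_{ij}|1\{|\tilde z_{ij}|>\log^2n\}\le\frac C{\log^2n}.$$
Changing the weights on $U(b)$ therefore adds at most $|U(b)|\log^2n/n+C/\log^2n$. By (c) and $\pi_n\le\log^{-4}n$, this is $O_P(\log^{-2}n)$. ∎

### C.2 Proof of Proposition 1

Since $\Lambda\le C\log n$, Lemma 4(d) gives $\Lambda\zeta=o_P(1)$. We work on an event of probability tending to one on which Lemma 4(a) holds and all the vanishing quantities above are $o(1)$.

Let $N_t=\sum_{j\in S}(w_{t,j}^2+v_{t,j}^2)\ge\|b_t\|$. We prove by induction that, for $\tau(t)\le K$,
$$N_t\le B,\qquad|\beta_{t,j}|\le\theta_j\ \ (j\in A),\qquad|\beta_{t,j}|\le\alpha^{3/2}\ \ (j\notin S\cup A).\tag{10}$$
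This holds at $t=0$. Suppose that it holds up to time $t$, and that $\tau(t+1)\le K$.

The columns outside $S\cup A$ contribute at most $C_2p\alpha^{3/2}\le C_2n^{-1/2}$ to any margin. Thus
$$\Big|z_i^\top\beta_t-\xi_i^\top b_t-\sum_{j\in A_i}z_{ij}\beta_{t,j}-e_{t,i}\Big|\le\frac{C_2}{\sqrt n},\qquad e_{t,i}=\sum_{j\in A\setminus A_i}z_{ij}\beta_{t,j}.\tag{11}$$
As $n\gamma\le n^{-1/2}$, it follows that $\mu_{t,i}=1\{\xi_i^\top b_t<1\}$ outside $U(b_t)$. Hence Lemma 4(d) applies to $\mu_t$, and Lemma 4(c) gives
$$\|G_{t,S}-g(b_t)\|=O_P(n^{-1/2}+\pi_n).\tag{12}$$
The same holds at all earlier times, with bounds that do not depend on the time.

*Columns without a spike.* At most one entry of such a column exceeds $n^{1-\delta_0}$ in magnitude, so $|G_{k,j}|\le L/n+\zeta\le1/(4K)$ for $k\le t$. By (2), $|\beta_{t+1,j}|\le\alpha^2e^{\Lambda/4}=\alpha^{3/2}$.

*Columns with a spike.* For $j\in A_i$ we have $|G_{k,j}-\mu_{k,i}z_{ij}/n|\le\zeta$. Define
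$$\Pi_{k,j}=|z_{ij}|\,\alpha^2\prod_{l<k}\big(1+2\eta\mu_{l,i}|z_{ij}|/n\big)^2 .$$
The accumulated effect of $\zeta$ on the logarithms of the weights is $O(K\Lambda\zeta)=o(1)$. If $z_{ij}>0$, then $z_{ij}w_{k,j}^2=(1+o(1))\Pi_{k,j}$ and $v_{k,j}^2\le2\alpha^2$. If $z_{ij}<0$, the roles of $w$ and $v$ are exchanged. In both cases, for $k\le t+1$,
$$z_{ij}\beta_{k,j}=(1+o(1))\Pi_{k,j}+O(|z_{ij}|\alpha^2).\tag{13}$$
The last terms sum over $j\in A_i$ to $O(p\alpha^2)=o(1)$.

Let $k\le t$ be the last time with $\mu_{k,i}>0$. It exists because $\mu_{0,i}=1$. At time $k$, the margin of row $i$ is below $1$. Since all the $\Pi_{k,j}$ are positive, (11) and (13) give
$$\Pi_{k,j}\le(1+o(1))(2+B\|\xi_i\|).$$
By the choice of $k$ and Lemma 4(a), $\Pi_{t+1,j}=\Pi_{k+1,j}\le(1+o(1))\Pi_{k,j}$. Therefore $|z_{ij}\beta_{t+1,j}|\le2B\langle\xi_i\rangle$, and $|\beta_{t+1,j}|\le\theta_j$.

*Signal columns.* By (1), (12) and Lemma 1(d),
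$$N_{t+1}\le N_t+4\eta\,G_{t,S}^\top b_t+C\eta^2\le N_t+4\eta\big(2-c_*N_t/\sqrt s\big)\le B .$$

This completes the induction. Finally, $\|\beta_{t,S^c}\|\le\|\theta\|+\sqrt p\,\alpha^{3/2}$. Together with Lemma 4(b) and (12), this proves the proposition. ∎

### C.3 Proof of Proposition 2

Here $n^{-1/2}=o(\pi_n)$. The $o(1)$ terms below are uniform in the time and the row, on events of probability tending to one.

***Step One: the population path.*** In the logistic model,
$$g_j(b)=2\,\mathbb E\big[x_j\,\rho(x_S)1\{x_S^\top b<1\}\big].$$
If $b_j\le0$, the factor multiplying $x_j$ is nondecreasing in $x_j$. It is also nonconstant whenever the other feature is small. By symmetry of $x_j$, we get $g_j(b)>0$.

Consequently, $b^*$ has positive entries, which verifies Assumption 2. Likewise, the minimizer $b^\circ=(b_1^\circ,0)$ of $R$ on the first axis satisfies $b_1^\circ>0$, $g_1(b^\circ)=0$ and $g_2(b^\circ)>0$. Furthermore, $g_2(0)>0$ and
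$$g_1(0)-g_2(0)=\mathbb E\big[(x_1-x_2)(\rho(x_1,x_2)-\rho(x_2,x_1))\big]>0 .$$
Define
$$\tau_1=\frac1{g_1(0)},\qquad\tau_2=\tau_1+\frac{1-\tau_1g_2(0)}{g_2(b^\circ)}>\tau_1 .$$
Let $\bar b(\tau)$ equal $0$ on $[0,\tau_1)$, $b^\circ$ on $[\tau_1,\tau_2)$, and $b^*$ afterwards. Enlarge the constant $K_1$ of Appendix B.1 so that $K_1\ge\tau_2$, and keep $K_0=K_1+1$.

***Step Two: the iterates follow this path.*** View the iterates as step functions of $\tau$. We claim that
$$\int_0^K\|b(\tau)-\bar b(\tau)\|^2\,d\tau=o_P(1).\tag{14}$$
Put $u(\tau)=\int_0^\tau g(b(\sigma))\,d\sigma$. By (2) and (12), for $j=1,2$,
$$\log w_j^2=\Lambda(u_j-1+o(1)),\qquad\log v_j^2=\Lambda(-u_j-1+o(1)).$$

Fix a small $\iota>0$. While $\|u\|_\infty\le1-\iota$, we have $b=o(1)$ and hence $u=\tau g(0)+o(1)$. This stage ends at $\sigma_1=(1-\iota)\tau_1+o(1)$, with $u_1=1-\iota$.

Let $\sigma_2$ be the first time that $|u_2|=1-\iota$, or $K$ if that comes earlier. On $[\sigma_1,\sigma_2]$, the second coordinate of $b$ is $o(1)$. Lemma 2 therefore applies with $S'=\{1\}$, $\tilde b=b^\circ$ and $\Delta_t=o(1)$. Its potential at $\sigma_1$ is at most $C\iota\Lambda$. Summing (3) gives $\int_{\sigma_1}^{\sigma_2}\|b-b^\circ\|^2\le C\iota$.

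By Lemma 1(c) and the Cauchy–Schwarz inequality, on this interval
$$u(\tau)=\tau_1g(0)+(\tau-\tau_1)g(b^\circ)+O(\sqrt\iota).$$
Thus $\sigma_2=\tau_2+O(\sqrt\iota)$ and $u(\sigma_2)=(1,1)+O(\sqrt\iota)$. The potential with $S'=S$ and $\tilde b=b^*$ is then at most $C\sqrt\iota\,\Lambda$ at $\sigma_2$. Summing (3) again gives $\int_{\sigma_2}^K\|b-b^*\|^2\le C\sqrt\iota$. Since the iterates are bounded and $\iota$ is arbitrary, (14) follows.

***Step Three: rows without a spike.*** We claim that
$$\max_{K_1\le\tau(t)\le K}\ \frac1n\sum_{i\notin I}\|\xi_i\|\,\big|\mu_{t,i}-1\{\xi_i^\top b_t<1\}\big|=o_P(\pi_n).\tag{15}$$
By Appendix B.1, it suffices to treat iterates in a ball of radius $C'\pi_n$ around $b^*$, for each fixed $C'$. Fix $\iota>0$ and take a deterministic $\iota\pi_n$-net of this ball. Its size does not depend on $n$.

Let $b'$ be a net point within $\iota\pi_n$ of $b_t$, and put $d_i=|1-\xi_i^\top b'|$. By (11), the $i$-th summand in (15) is nonzero only if $d_i\le|e_{t,i}|+\iota\pi_n\langle\xi_i\rangle$. It is therefore at most
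$$\|\xi_i\|1\{d_i\le2\iota\pi_n\langle\xi_i\rangle\}+2\omega_i|e_{t,i}|,\qquad\omega_i=\frac{\|\xi_i\|}{\max(d_i,n^{-1/2})}.$$
By Lemma 1(b) and Chebyshev's inequality, the first terms average to at most $C\iota\pi_n+O_P(n^{-1/2})$.

Summing Lemma 1(a) and (b) over dyadic values of $d_i$ gives $\mathbb E\omega_i\le C\log n$ and $\mathbb E\omega_i^2\le C\sqrt n$. Apply (T2), given $\mathcal F$, to the vectors $\omega_iz_{i,A}$ and the box $|u_j|\le\theta_j$. This yields
$$\mathbb E\Big[\sup_u\frac1n\sum_{i\notin I}\omega_i|z_{i,A}^\top u|\ \Big|\ \mathcal F\Big]\le C\|\theta\|\log n+C\|\theta\|_1n^{-1/4}=o_P(\pi_n).$$
By (10), this controls the second terms. As $\iota$ is arbitrary, (15) follows.

***Step Four: the lifetime of a row with a spike.*** Let $M_i=\max_{j\notin S}|z_{ij}|$, and define
$$\ell_i=\Big(1-\frac{\log n}\Lambda\Big)\frac n{M_i},\qquad\operatorname{age}(\xi,\tau)=\int_0^\tau1\{\xi^\top\bar b(\sigma)<1\}\,d\sigma .$$
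The lifetime $\ell_i$ is independent of $\xi_i$. The factor in parentheses lies in $[1/2,1]$, so $\ell_i\le2K$ implies $i\in I$. Above $L$, the density of $M_i$ at $u$ is of order $pu^{-\nu-1}$. Hence
$$\mathbb P(r<\ell_i\le r')\asymp\pi_n\big((r')^\nu-r^\nu\big),\qquad0\le r<r'\le2K.\tag{16}$$

For a constant $Q$, call $i\in I$ *regular* if $|A_i|=1$, $M_i\le Qn$, $\|\xi_i\|\le Q$, and both $|1-\xi_i^\top b^\circ|$ and $|1-\xi_i^\top b^*|$ are at least $1/Q$. By the *weight* of a set of rows we mean $n^{-1}\sum\|\xi_i\|$ over that set. For a set defined by a rowwise condition, the weight differs from its mean by $O_P(n^{-1/2})=o_P(\pi_n)$.

A row has two spikes with probability $O(\pi_n^2)$, and $\mathbb P(M_i>Qn)\le C\pi_nQ^{-\nu}$. The conditions on $\xi_i$ are independent of the spikes. Given $\varepsilon>0$, we can therefore fix $Q$ so that the irregular rows of $I$ have weight at most $\varepsilon\pi_n$ w.h.p.

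For a regular row, write $\Pi_t$ for the product attached to its spike, and put $\bar\mu_i(t)=(4\eta/\Lambda)\sum_{k<t}\mu_{k,i}$. By (10), (11) and (13), $\Pi_t$ is bounded and
$$z_i^\top\beta_t=\xi_i^\top b_t+\Pi_t+o(1),\qquad\log\Pi_t=\Lambda\frac{M_i}n\big(\bar\mu_i(t)-\ell_i\big)+o(\Lambda).\tag{17}$$
Thus $\bar\mu_i(t)\le\ell_i+o(1)$. Moreover, $\Pi_t=o(1)$ while $\bar\mu_i(t)\le\ell_i-\iota$, for any fixed $\iota>0$.

By (14), $b_t=\bar b(\tau(t))+o(1)$ outside a set of times of $\tau$-measure $o(1)$. Outside that set, (17) and regularity give $\mu_{t,i}\le1\{\xi_i^\top\bar b(\tau(t))<1\}$, with equality while $\bar\mu_i(t)\le\ell_i-\iota$. Since $\iota$ is arbitrary,
$$\bar\mu_i(t)=\min\{\operatorname{age}(\xi_i,\tau(t)),\ \ell_i\}+o(1).\tag{18}$$

***Step Five: the missing gradient.*** Let $H_*=\{\xi:\xi^\top b^*<1\}$ and $H_\circ=\{\xi:\xi^\top b^\circ<1\}$. For $\xi\in H_*$ and $\tau\ge\tau_2$,
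$$\operatorname{age}(\xi,\tau)=\tau-(\tau_2-\tau_1)1\{\xi\notin H_\circ\}.$$
Define
$$F(\sigma)=\mathbb E\big[\xi\,1\{\xi\in H_*,\ \ell\le\operatorname{age}(\xi,\sigma)\}\big].$$
Since $\mathbb E[\xi1\{\xi\in H_*\}]=g(b^*)=0$, independence of $\ell$ and $\xi$ gives
$$F(\sigma)=-\,\mathbb P(\sigma-\tau_2+\tau_1<\ell\le\sigma)\ \mathbb E\big[\xi\,1\{\xi\in H_*\setminus H_\circ\}\big].$$
On $H_*\setminus H_\circ$, the first coordinate of $\xi$ is at least $1/b_1^\circ>0$. This set has positive probability, as one sees by taking the second coordinate very negative. With (16), we obtain $c\pi_n\le\|F(\sigma)\|\le C_K\pi_n$, where $c$ does not depend on $K$.

By (16), we can choose $\delta\le1/4$, independently of $\sigma$, so that the rows with $|\ell_i-\operatorname{age}(\xi_i,\sigma)|\le4\delta$ have weight at most $\varepsilon\pi_n$ w.h.p. Discard these rows and the irregular ones.

On $[\sigma-4\delta,\sigma]\subseteq[K_1,K]$ we have $b_t=b^*+o(1)$. Let $J=\{t:\sigma-2\delta\le\tau(t)\le\sigma\}$. By (17) and (18), each remaining row of $I$ falls into one of three cases.

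- If $\xi_i\notin H_*$, then $\mu_{t,i}=0=1\{\xi_i^\top b_t<1\}$ on $J$.
- If $\xi_i\in H_*$ and $\ell_i>\operatorname{age}(\xi_i,\sigma)+4\delta$, then $\Pi_t=o(1)$ and $\mu_{t,i}=1=1\{\xi_i^\top b_t<1\}$ on $J$.
- If $\xi_i\in H_*$ and $\ell_i<\operatorname{age}(\xi_i,\sigma)-4\delta$, we call the row *deleted*. Here $1\{\xi_i^\top b_t<1\}=1$ on $J$.

For a deleted row, (18) shows that $\bar\mu_i$ grows by only $o(1)$ on $[\sigma-4\delta,\sigma-3\delta]$. Hence $\mu_{t_1,i}<1$ at some time $t_1$ in this interval. By (17), $\Pi_{t_1}\ge1-\xi_i^\top b^*-o(1)$. At every later time with $\mu_{t,i}>0$, the same formula gives $\Pi_t\le1-\xi_i^\top b^*+o(1)$.

Since $1-\xi_i^\top b^*\ge1/Q$, the product $\Pi$ grows by a factor of only $1+o(1)$ after $t_1$. As $M_i/n\ge1/(8K)$, its definition implies
$$\sum_{t\in J}\eta\mu_{t,i}=o(1).\tag{19}$$

Set $\Delta_t''=n^{-1}\sum_{i\text{ deleted}}\mu_{t,i}\xi_i$. The set $I$ has weight $O_P(\pi_n)$, so (19) gives $\sum_{t\in J}\eta\|\Delta_t''\|^2=o_P(\pi_n^2)$.

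By Lemma 4(c), (15) and the three cases above, uniformly on $J$,
$$\Big\|G_{t,S}-g(b_t)+\frac1n\sum_{i\text{ deleted}}\xi_i-\Delta_t''\Big\|\le2\varepsilon\pi_n+o_P(\pi_n).$$
The deleted rows differ from those satisfying the condition in the definition of $F(\sigma)$ only by discarded rows. Therefore
$$\Big\|\frac1n\sum_{i\text{ deleted}}\xi_i-F(\sigma)\Big\|\le2\varepsilon\pi_n+o_P(\pi_n).$$
Thus w.h.p. $\max_{t\in J}\|\Delta_t'\|\le5\varepsilon\pi_n$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎
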